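# How Much Can a Chart Help GEORCE? A Sharp $L^{3/2}$ Conditioning Law on the Hyperbolic Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GEORCE algorithm computes geodesics in a chart that the user is free to choose. With exact line search and a fine grid, its worst-case rate near the solution is governed by a condition number. We determine how small a single global chart can make this number for all geodesics of length $L$. The results hold on the hyperbolic plane, and on every complete simply connected surface whose curvature is negatively pinched and has bounded derivatives. Every fixed chart has condition number $\Omega(L^2)$. A chart tuned to $L$ achieves $O(L^{3/2})$, and no chart does better. More precisely, every chart is matched or beaten, at all lengths $L\ge1$ and up to a constant factor, by one member of an explicit one-parameter family. For Gaussians with the Fisher–Rao metric, the optimal order is attained by $(\mu,\sigma^{1/\sqrt L})$. In hyperbolic space of any dimension we prove the $L^2$ lower bound for fixed charts and the $L^{3/2}$ upper bound for tuned charts.

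## 1 Introduction

A geodesic does not depend on coordinates, but the cost of computing it does. Even for Gaussian distributions one has to choose between the standard deviation, the variance, their logarithm and the natural parameters. For learned manifolds the choice is wider still, since the chart can itself be trained.

The choice matters for *GEORCE*, the geodesic solver of Rygaard and Hauberg [1]. Each iteration freezes the metric matrix along the current curve and solves the resulting quadratic control problem. Freezing a matrix is an operation in coordinates, so each chart gives a different algorithm. We ask how far GEORCE can be improved by this choice.

We measure a chart by a condition number $\kappa$, defined in Section 3.1. When $\kappa$ is large and the grid is fine, GEORCE with exact line search needs about $\frac{\kappa}{4}\log\frac1\varepsilon$ iterations to reduce the energy gap by a factor $\varepsilon$, from the worst starting curves near the solution. For a global chart $\Phi$, let $\kappa_\Phi(L)$ be the supremum of $\kappa$ over all geodesics of length $L$.

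**In this paper**, we find the best possible behaviour of $\kappa_\Phi$ on complete simply connected surfaces whose curvature is negatively pinched and has bounded derivatives. The answer is given by
$$
F_\lambda(L)=L^2\,\frac{1+\lambda^2L}{1+\lambda L},\qquad 0\le\lambda\le1,\quad L\ge1. \tag{1}
$$
For every smooth global chart $\Phi$ there is one number $\lambda$ such that $\kappa_\Phi(L)\gtrsim F_\lambda(L)$ for all $L\ge1$. Conversely, an explicit *Box–Cox chart* $\Phi_\lambda$ has $\kappa_{\Phi_\lambda}(L)\asymp F_\lambda(L)$ (Theorem 9). The constants depend only on the surface.

For fixed $\lambda$, the function $F_\lambda$ grows like $L^2$. Its minimum over $\lambda$ has order $L^{3/2}$ and is reached at $\lambda\asymp L^{-1/2}$. Thus $(\mu,\sigma)$ and $(\mu,\log\sigma)$ are equally good charts for Gaussians, in order of growth. A small power of $\sigma$ beats both by a factor of order $\sqrt L$, and no reparametrization gains more. Section 4 extends part of this picture to higher dimensions.

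## 2 Background and related work

**A Hadamard manifold** $\mathcal M$ is a complete simply connected Riemannian manifold of nonpositive curvature. Any two of its points are joined by a unique geodesic [3]. By a *chart* we mean a smooth diffeomorphism $\Phi$ from all of $\mathcal M$ onto an open set $U\subset\mathbb R^d$. We write $G$ for the metric matrix in the chart.

Differentiating the components of a vector field defines a flat torsion-free connection $D$, which is unchanged by affine maps of $U$. If $\nabla$ is the Levi-Civita connection, then $\Gamma=\nabla-D$ is the symmetric tensor whose components are the Christoffel symbols. Norms of vectors and tensors on $\mathcal M$ are Riemannian.

**GEORCE** minimizes the discrete energy
$$
E(z)=\sum_{j=0}^{T-1}\Delta z_j^\top G(z_j)\Delta z_j,\qquad \Delta z_j=z_{j+1}-z_j,
$$
over $z_1,\dots,z_{T-1}\in U$, with $z_0$ and $z_T$ fixed. By [1, Lemma 7], one iteration is
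$$
z\mapsto z-\alpha\,Q(z)^{-1}\nabla E(z),\qquad \tfrac12h^\top Q(z)h=\sum_j\Delta h_j^\top G(z_j)\Delta h_j, \tag{2}
$$
where $h_0=h_T=0$. In [1, Algorithm 1], the step size $\alpha$ is chosen by exact line search.

Theorem 11 of [1] derives asymptotically quadratic convergence from the hypothesis that the linear system of one step has an inverse bounded in the $\infty$-norm uniformly in $T$. Our linear rates do not conflict with it, because that hypothesis fails. The system contains the costate equations $\mu_{j-1}-\mu_j=\nu_j$. Taking all $\nu_j$ equal to one coordinate vector shows that the norm of the inverse is at least $(T-1)/2$.

**Rates of geodesic solvers.** Eq. 2 is a Sobolev gradient method [4], and grid-independent condition numbers for such preconditioners are classical [5]. Path-straightening [6] uses the covariant Sobolev metric instead. On the hyperbolic plane its condition number is $1+L^2/\pi^2$, by Eq. 3 below and Wirtinger's inequality, so the tuned charts are also better conditioned than this intrinsic method. Zhang and Noakes [7] analyse the rate of the leapfrog method. Criscitiello and Boumal [8] show that negative curvature obstructs acceleration in geodesically convex optimization, where geodesics are taken as given.

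**The choice of coordinates.** The closest work is that of Cunningham [2], who observes that GEORCE becomes more accurate in learned normal coordinates. Those charts are re-centred at each starting point, where exact normal coordinates would already contain the answer. We study one chart that serves all pairs of points. This resembles Milnor's search for the map projection of least distortion [9], and the quantity $\Gamma(\dot\gamma,\dot\gamma)$ used below is the flexion and skewness of Goldberg and Gott [10]. We know of no earlier lower bound that identifies the best chart for a geodesic solver.

Our proof borrows E. Hopf's idea of averaging a Riccati equation [11], and it averages over Følner sets [12]. The optimal charts use the power transform of Box and Cox [13].

## 3 The best chart for GEORCE

We first express the rate of GEORCE through two quadratic forms. We then estimate these forms in the Box–Cox charts, and finally prove a matching lower bound in every chart.

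### 3.1 The condition number

Let $\gamma$ be a unit-speed geodesic segment in a Hadamard manifold. For $H^1$ vector fields $h$ along $\gamma$ that vanish at both ends, set
$$
I(h)=\int\Big(|\nabla_th|^2-\langle R(h,\dot\gamma)\dot\gamma,h\rangle\Big)dt,\qquad P(h)=\int|D_th|^2dt. \tag{3}
$$
Here $I$ is the index form, with the curvature term contributing nonnegatively. The form $P$ is the model of $I$ that GEORCE uses. Define
$$
\Lambda_+(\gamma)=\sup_{h\neq0}\frac{P(h)}{I(h)},\qquad \Lambda_-(\gamma)=\inf_{h\ne0}\frac{P(h)}{I(h)},\qquad \kappa(\gamma)=\frac{\Lambda_+(\gamma)}{\Lambda_-(\gamma)}.
$$
Let $\kappa_\Phi(L)\in[1,\infty]$ be the supremum of $\kappa(\gamma)$ over all segments of length $L$.

Fields with very short support show that $\Lambda_-\le1\le\Lambda_+$. Extension by zero shows that lengthening $\gamma$ can only increase $\Lambda_+$ and decrease $\Lambda_-$. In particular, $\kappa_\Phi$ is nondecreasing.

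**Proposition 1.** *Fix a chart, and let $z_0,z_T$ be the end points of $\gamma$. For all large $T$, the energy $E$ has a unique minimizer $z^*$. There are numbers $\kappa_T\to\kappa(\gamma)$ such that GEORCE with exact line search satisfies, for every $k\ge1$,*
$$
\limsup_{z^{(0)}\to z^*}\frac{E(z^{(k)})-E(z^*)}{E(z^{(0)})-E(z^*)}=\Big(\frac{\kappa_T-1}{\kappa_T+1}\Big)^{2k}.
$$

The proof uses standard arguments and is given in Appendix A.1. Exact line search gives the largest decrease in one step, so for $k=1$ the right side is a lower bound for every step size rule.

**Lemma 2.** *If $\gamma$ is defined on $[-L/2,L/2]$, then*
$$
\int_{-L/4}^{L/4}|\Gamma(\dot\gamma,\dot\gamma)|^2dt\le\frac{32\,\Lambda_+(\gamma)}{L}.
$$

*Proof.* Let $\psi$ equal $1$ on $[-L/4,L/4]$ and fall linearly to $0$ at $\pm L/2$. For $h=\psi\dot\gamma$ we have $I(h)=\int\psi'^2=8/L$ and $D_th=\psi'\dot\gamma-\psi\Gamma(\dot\gamma,\dot\gamma)$. Hence
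$$
\int\psi^2|\Gamma(\dot\gamma,\dot\gamma)|^2dt\le2P(h)+2I(h)\le4\Lambda_+I(h).\qquad\square
$$

Bounds along geodesics give bounds on balls. Suppose that the curvature is bounded and that $\int|\Gamma(\dot\gamma,\dot\gamma)|^2dt\le H$ on every unit segment. Then, for $0<\rho\le1$,
$$
\int_{B(q,\rho)}|\Gamma|^2\le C\int_{SB(q,\rho)}|\Gamma(v,v)|^2\,dv\le\frac C\rho\int_{SB(q,2\rho)}\int_0^\rho|\Gamma(\dot\gamma_v,\dot\gamma_v)|^2\,dt\,dv\le C'H\rho^{d-1}. \tag{4}
$$
Here $SB$ is the unit tangent bundle over $B$, and $\gamma_v$ is the geodesic with initial velocity $v$. The first inequality holds because $\Gamma$ is symmetric. The second holds because the geodesic flow preserves the Liouville measure $dv$.

### 3.2 Box–Cox charts

For the rest of Section 3 we assume the following.

**Assumption 3.**

- $\mathcal M$ is a complete simply connected surface.
- Its curvature satisfies $-m_2^2\le K\le-m_1^2$, where $0<m_1\le m_2$.
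- Each covariant derivative of $K$ is bounded.

This covers the hyperbolic plane and the universal cover of any closed surface of negative curvature. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\mathcal M$.

**Lemma 4.** *There are global coordinates $(x,r)\in\mathbb R^2$ in which the metric is $dr^2+J^2dx^2$ and the following holds. With $Z=\partial_r$ and $N=J^{-1}\partial_x$, the function $m=Z\log J$ takes values in $[m_1,m_2]$, and $n=N\log J$ is bounded.*

These are horocyclic coordinates, and Appendix A.2 verifies the bounds. In the hyperbolic half-plane they are $x$ and $r=-\log y$, with $J=e^r$, $m=1$ and $n=0$.

The orthonormal frame $(Z,N)$ satisfies
$$
\nabla_ZZ=\nabla_ZN=0,\qquad\nabla_NZ=mN,\qquad\nabla_NN=-mZ,\qquad[Z,N]=-mN. \tag{5}
$$
Write the velocity of a geodesic as $\dot\gamma=cZ+sN$, and let a prime denote $d/dt$. Then
$$
c'=ms^2,\qquad s'=-mcs,\qquad(\log J)'=mc+ns.
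$$
Either $s\equiv0$, or $c=\tanh\theta$ and $|s|=\operatorname{sech}\theta$ with $\theta'=m$. In the second case $(\log (J|s|))'=ns$. Therefore
$$
\int_{\mathbb R}|s|\,dt\le\frac{\pi}{m_1},\qquad (J|s|)(t)\asymp(J|s|)(\tilde t)\quad\text{for all }t,\tilde t. \tag{6}
$$

For $0\le\lambda\le1$, define the **Box–Cox chart**
$$
\Phi_\lambda=\Big(x,\ \frac{1-e^{-\lambda r}}{\lambda}\Big),\qquad\Phi_0=(x,r).
$$

**Proposition 5.** *In the chart $\Phi_\lambda$, every geodesic of length $L\ge1$ satisfies*
$$
\Lambda_+\lesssim L(1+\lambda^2L),\qquad\Lambda_-\gtrsim\lambda+\frac1L.
$$
*Consequently $\kappa_{\Phi_\lambda}(L)\lesssim F_\lambda(L)$.*

*Proof.* The coordinate fields $JN$ and $e^{\lambda r}Z$ are $D$-parallel. For $h=uZ+vN$ this gives
$$
\begin{aligned}
D_th&=(u'-\lambda cu)Z+\big(v'-(mc+ns)v\big)N,\\
\nabla_th&=(u'-msv)Z+(v'+msu)N.
\end{aligned}
$$
The component of $h$ normal to $\gamma$ is $h^\perp=cv-su$, and $I(h)=\int\big(|\nabla_th|^2+|K|(h^\perp)^2\big)dt$.

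*The bound on $\Lambda_+$.* Since $v=ch^\perp+s\langle h,\dot\gamma\rangle$, we have
$$
|D_th-\nabla_th|\lesssim|h^\perp|+(\lambda+|s|)|h|.
$$
Also $\sup|h|^2\le L\int|\nabla_th|^2\le L\,I(h)$. By Eq. 6,
$$
P(h)\lesssim I(h)+L\,I(h)\int(\lambda^2+s^2)\,dt\lesssim L(1+\lambda^2L)\,I(h).
$$

*The bound on $\Lambda_-$.* Split $P=P_1+P_2$ according to the two components of $D_th$. Integration by parts and $c'=ms^2$ give
$$
P_1=\int\Big(u'^2+(\lambda^2c^2+\lambda ms^2)u^2\Big)dt.
$$
Hence $\lambda\int s^2u^2\lesssim P_1$. Also $\int s^2u^2\lesssim\sup u^2\le LP_1$. Together these give
$$
\Big(\lambda+\frac1L\Big)\int s^2u^2\,dt\lesssim P_1.
$$

Next, $P_2=\int\eta^2$ with $\eta=J(v/J)'$. Extend $v$ and $\eta$ by zero to the complete geodesic. If $c(t)\ge0$ and $\tilde t\ge t$, then $J(t)/J(\tilde t)\lesssim e^{-m_1(\tilde t-t)}$. This follows from Eq. 6 when $s\ne0$, and from $m\ge m_1$ when $s\equiv0$. At such $t$ we use
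$$
v(t)=-\int_t^\infty\frac{J(t)}{J(\tilde t)}\,\eta(\tilde t)\,d\tilde t.
$$
Where $c(t)\le0$, we integrate from $-\infty$ instead. In both cases $|v|\lesssim e^{-m_1|\cdot|}*|\eta|$. Young's inequality gives $\int v^2\lesssim P_2$, and then $\int v'^2\lesssim P_2$. Finally,
$$
I(h)\lesssim\int(u'^2+v'^2+v^2+s^2u^2)\,dt\lesssim\Big(\lambda+\frac1L\Big)^{-1}P(h).\qquad\square
$$

### 3.3 A lower bound for every chart

The proof uses geodesics that arrive along $-Z$, turn once, and leave along $Z$. If the $Z$-lines accelerate in the chart, Lemma 2 makes $\Lambda_+$ large. If they do not, flatness of $D$ forces neighbouring $Z$-lines to be nearly parallel in the chart. A multiple of $Z$ is then cheap for $P$ across the turn but not for $I$, so $\Lambda_-$ is small. An arbitrary chart obeys this alternative only on average, so we begin by constructing the average.

**Averaging over turning points.** For $q\in\mathcal M$, let $\gamma_q$ be the geodesic with $\gamma_q(0)=q$ and $\dot\gamma_q(0)=N$. Its velocity is
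$$
v_\theta=\tanh\theta\,Z+\operatorname{sech}\theta\,N,\qquad\theta(0)=0,\quad\theta'=m.
$$
Let $\Psi_\theta(q)$ be the point of $\gamma_q$ with parameter $\theta$.

Call a measurable function $f$ *tame* if $\sup_q\int_{B(q,1)}|f|<\infty$, with integration against Riemannian area. Fix a nonprincipal ultrafilter on $\mathbb N$. For tame $f$, define
$$
\mathbb Ef=\lim_{R}\frac1R\int_{\Omega_R}f\,dx\,dr,\qquad\Omega_R=[0,1]\times[0,R],
$$
with the limit taken along the ultrafilter. We write $\operatorname{div}$ for the divergence with respect to $dx\,dr$.

**Lemma 6.** *$\mathbb E$ is a positive linear functional on tame functions, and $\mathbb E1=1$. Moreover:*

1. *If $V$ is a smooth vector field with $|V|$ and $\operatorname{div}V$ tame, then $\mathbb E\operatorname{div}V=0$.*
2. *Let $f(q,\theta)\ge0$ be continuous and bounded by a tame function of $q$. Let $\omega\ge0$ be integrable with compact support. Then both integrals below are tame functions of $q$, and*
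$$
\mathbb E\int\omega(\theta)f(\Psi_\theta(q),\theta)\,d\theta\ \asymp\ \mathbb E\int\omega(\theta)f(q,\theta)\,d\theta.
$$

*Proof.* Write $S^\rho$ for the $\rho$-neighbourhood of a set $S$, and $|S|$ for its $dx\,dr$ measure. The area element is $J\,dx\,dr$, the function $\log J$ is Lipschitz, and unit balls have area $\asymp1$. By Fubini's theorem, a tame $f$ therefore satisfies
$$
\int_S|f|\,dx\,dr\le C_f|S^1|.
$$

A point within distance $\rho$ of $(x_0,r_0)\in\Omega_R$ has $|r-r_0|\le\rho$ and $|x-x_0|\le C_\rho e^{-m_1r_0}$. Thus $|(\partial\Omega_R)^\rho|$ is bounded in $R$, and
$$
\sup_R\int_{(\partial\Omega_R)^\rho}|f|\,dx\,dr<\infty\qquad\text{for every }\rho. \tag{7}
$$
The same estimates show that the averages defining $\mathbb Ef$ are bounded. This proves the first sentence of the lemma.

For part 1, integrate $\operatorname{div}V$ against the Lipschitz cutoff $(1-\operatorname{dist}(\cdot,\Omega_R))_+$. Integration by parts and Eq. 7 show that $\int_{\Omega_R}\operatorname{div}V\,dx\,dr$ is bounded in $R$.

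For part 2, note that $\Psi_\theta$ is the flow of the bounded $\theta$-dependent field $v_\theta/m$. It is a diffeomorphism that moves points by at most $|\theta|/m_1$. With $s=\operatorname{sech}\theta$ and $c=\tanh\theta$,
$$
\partial_\theta(mJs)+\operatorname{div}(Js\,v_\theta)=-mJsc+\partial_r(Jsc)+\partial_x(s^2)=0.
$$
So the Jacobian of $\Psi_\theta$ with respect to $dx\,dr$ is
$$
\frac{(mJ)(q)}{s\,(mJ)(\Psi_\theta(q))}.
$$
By Eq. 6 this is $\asymp1$, uniformly in $\theta$. Tameness follows, since a ball of fixed radius is covered by boundedly many unit balls.

The sets $\Psi_\theta(\Omega_R)$ and $\Omega_R$ differ only inside $(\partial\Omega_R)^{|\theta|/m_1}$. By Eq. 7,
$$
\int_{\Omega_R}f(\Psi_\theta(q),\theta)\,dx\,dr\asymp\int_{\Psi_\theta(\Omega_R)}f(q,\theta)\,dx\,dr=\int_{\Omega_R}f(q,\theta)\,dx\,dr+O(1).
$$
The error is uniform in $R$ and in $\theta\in\operatorname{supp}\omega$. Integrate against $\omega$, divide by $R$, and take the limit. $\square$

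**The consequence of flatness.** Fix a chart with $\kappa_\Phi(1)<\infty$. By Lemma 2 and Eq. 4, the function $|\Gamma|^2$ is tame. Write
$$
D_ZZ=a=a_1Z+a_2N,\qquad D_NZ=bZ+wN,\qquad p=\langle D_NN,N\rangle.
$$
By Eq. 5 we have $a=-\Gamma(Z,Z)$, and each of $|a|$, $|b|$, $|p|$ and $|w-m|$ is at most $|\Gamma|$. Put
$$
A=(\mathbb E|a|^2)^{1/2},\qquad B=(\mathbb E|\Gamma|^2)^{1/2},
$$
so that $A\le B$.

**Lemma 7.** *We have $B\gtrsim1$ and $\mathbb Ew^2\lesssim AB$.*

*Proof.* Since $D$ is torsion-free, $D_ZN=bZ+(w-m)N$. Since it is flat,
$$
D_ZD_NZ-D_ND_ZZ+mD_NZ=0.
$$
The $N$-component of this identity is the Riccati equation
$$
Zw+w^2+a_2b-a_1w-Na_2-a_2p=0.
$$
We have $\operatorname{div}Z=0$ and $\operatorname{div}N=-n$, so the equation can be written as
$$
w^2=\operatorname{div}(a_2N-wZ)+a_1w+a_2(p-b+n).
$$
All terms other than the divergence are tame, so the divergence is tame too. Lemma 6(1) and the Cauchy–Schwarz inequality give $\mathbb Ew^2\lesssim A(1+B)$. It follows that
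$$
m_1^2\le\mathbb Em^2\le2\mathbb Ew^2+2B^2\lesssim B(1+B).
$$
Thus $B\gtrsim1$, and then $A(1+B)\lesssim AB$. $\square$

**A test field across the turn.** The last lemma controls $w$ but gives no smallness of $b$. We absorb $b$ into the length of the test field.

**Lemma 8.** *Let $\ell>0$, and let $\gamma$ be a segment of $\gamma_q$ that contains the range $|\theta|\le\ell$. With all functions evaluated along $\gamma$, set $S=\int_{-\ell}^{\ell}s\,b^2\,d\theta$. Then*
$$
\Lambda_-(\gamma)\lesssim Y(q):=\frac{1+S}{\ell}+\int_{-\ell}^{\ell}\sqrt{\frac{\ell}{|\theta|}}\;|a|^2\,d\theta+\int_{-\ell}^{\ell}s\,w^2\,d\theta.
$$

*Proof.* Put $\tau=1+\log(1+S)$, so that $\tau^3\lesssim1+S$. If $\ell<2\tau^3$, then $Y\gtrsim1\ge\Lambda_-$ and we are done. Otherwise $\ell_1=\ell/\tau^2$ satisfies $2\tau\le\ell_1\le\ell$.

Let $\chi$ equal $1$ for $|\theta|\le\ell_1/2$, vanish for $|\theta|\ge\ell_1$, and be linear in $\theta$ in between. Let $\phi_0$ solve $\phi_0'=-sb\phi_0$ with $\phi_0=1$ at $q$. Take $\phi=\chi\phi_0$ and $h=\phi Z$. Then
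$$
\nabla_th=\phi'Z+ms\phi N,\qquad D_th=\chi'\phi_0Z+\phi\,(ca+swN). \tag{8}
$$
Since $d\theta/dt\asymp1$, the first formula gives $I(h)\gtrsim\int\big((\partial_\theta\phi)^2+s^2\phi^2\big)d\theta$. In particular $\phi^2\lesssim I(h)$ at some point of $[-1,1]$. By the Cauchy–Schwarz inequality,
$$
\phi(\theta)^2\lesssim(1+|\theta|)\,I(h)\qquad\text{for all }\theta. \tag{9}
$$

On $|\theta|\le\tau$ we have $\phi_0=\phi$, so $\phi_0^2\lesssim\tau I(h)$ there. Beyond $\tau$, the function $\phi_0$ changes by a bounded factor, because
$$
\int_\tau^\ell s|b|\,d\theta\le(2e^{-\tau}S)^{1/2}\le1.
$$
The same holds on the negative side. Hence $\phi_0^2\lesssim\tau I(h)$ on all of $[-\ell,\ell]$.

We use this bound for the first two terms of $D_th$ in Eq. 8, and Eq. 9 for the last term. This gives
$$
\frac{P(h)}{I(h)}\lesssim\frac{\tau}{\ell_1}+\tau\int_{-\ell_1}^{\ell_1}|a|^2d\theta+\int_{-\ell}^{\ell}(1+|\theta|)s^2w^2d\theta.
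$$
In the first term, $\tau/\ell_1=\tau^3/\ell\lesssim(1+S)/\ell$. In the second, $\tau\le\sqrt{\ell/|\theta|}$ for $|\theta|\le\ell_1$. In the third, $(1+|\theta|)s\lesssim1$. $\square$

**Theorem 9.** *Let $\mathcal M$ satisfy Assumption 3, and let $F_\lambda$ be given by Eq. 1.*

1. *For every chart $\Phi$ there is $\lambda\in[0,1]$ such that $\kappa_\Phi(L)\gtrsim F_\lambda(L)$ for all $L\ge1$.*
2. *For all $\lambda\in[0,1]$ and $L\ge1$, we have $\kappa_{\Phi_\lambda}(L)\asymp F_\lambda(L)$.*

*Proof.* If $\kappa_\Phi(1)=\infty$, part 1 is trivial. Otherwise set $\lambda=A/B$, which does not depend on $L$.

Fix $L\ge1$ with $\kappa_\Phi(L)<\infty$, and restrict each $\gamma_q$ to $|t|\le L/2$. The middle half of this segment contains the range $|\theta|\le\ell_0:=m_1L/4$. Put
$$
X(q)=\int_{-\ell_0}^{\ell_0}|\Gamma(\dot\gamma_q,\dot\gamma_q)|^2\,d\theta.
$$
Define $Y$ as in Lemma 8 with $\ell=\min(\ell_0,1/\lambda)$, where $1/0=\infty$. Lemmas 2 and 8 give, for every $q$,
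$$
L\,X(q)\lesssim\Lambda_+(\gamma_q)\le\kappa_\Phi(L)\,\Lambda_-(\gamma_q)\lesssim\kappa_\Phi(L)\,Y(q). \tag{10}
$$

We now average both ends of this inequality. By Lemma 6(2) and Lemma 7,
$$
\mathbb EY\lesssim\frac{1+B^2}{\ell}+\ell A^2+AB\lesssim B^2\Big(\lambda+\frac1L\Big). \tag{11}
$$

To bound $\mathbb EX$, first work at a fixed point. A symmetric bilinear map whose quadratic form vanishes on an arc of the unit circle is zero. Since $\ell_0\ge m_1/4$, equivalence of norms gives
$$
\int_{-\ell_0}^{\ell_0}|\Gamma(v_\theta,v_\theta)|^2d\theta\gtrsim|\Gamma|^2.
$$
Moreover $v_\theta$ is within $\sqrt2\,s$ of $Z$ or of $-Z$, so
$$
|a|^2\lesssim|\Gamma(v_\theta,v_\theta)|^2+s^2|\Gamma|^2.
$$
Integrating over $\theta$ shows that the preceding integral is also $\gtrsim\ell_0|a|^2$. By Lemma 6(2),
$$
\mathbb EX\gtrsim B^2+LA^2=B^2(1+\lambda^2L). \tag{12}
$$

Eqs. 10–12 give
$$
\kappa_\Phi(L)\gtrsim\frac{L(1+\lambda^2L)}{\lambda+1/L}=F_\lambda(L),
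$$
which is part 1.

The upper bound in part 2 is Proposition 5. For the lower bound, note that the chart $\Phi_\lambda$ has $a=-\lambda Z$ and $|\Gamma|\lesssim1$. Hence $A=\lambda$ and $B\asymp1$. The proof of part 1 gives $\kappa_{\Phi_\lambda}\gtrsim F_{\lambda/B}\asymp F_\lambda$. $\square$

**Corollary 10.** *Under Assumption 3, the following hold for all $L\ge1$.*

1. *$\inf_\Phi\kappa_\Phi(L)\asymp L^{3/2}$, and $\Phi_\lambda$ with $\lambda=L^{-1/2}$ attains this order.*
2. *For every chart there is $c_\Phi>0$, independent of $L$, with $\kappa_\Phi(L)\ge c_\Phi L^2$.*
3. *For every chart there is $\lambda$, independent of $L$, with $\kappa_{\Phi_\lambda}(L)\lesssim\kappa_\Phi(L)$.*

*Proof.* We have
$$
1+\lambda L\le\sqrt L\,(1+\lambda\sqrt L)\le\tfrac32\sqrt L\,(1+\lambda^2L).
$$
So $F_\lambda(L)\ge\frac23L^{3/2}$ for every $\lambda$, while $F_\lambda(L)\le2L^{3/2}$ for $\lambda=L^{-1/2}$. Also $F_0(L)=L^2$, and $F_\lambda(L)\ge\lambda L^2$ for $\lambda>0$. All three claims now follow from Theorem 9. $\square$

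## 4 Extension to higher dimensions

Write hyperbolic space $\mathbb H^d$, $d\ge2$, as $\mathbb R^{d-1}\times\mathbb R$ with the metric $dr^2+e^{2r}|dx|^2$. We use the orthonormal frame $N_j=e^{-r}\partial_{x_j}$, $Z=\partial_r$, and define $\Phi_\lambda$ by the same formula as before.

The scalar $w$ of Lemma 7 now becomes a matrix, and the trace of its square has no sign. We replace that lemma by a compactness argument.

**Lemma 11.** *Let $\Phi^k$ be charts of $\mathbb H^d$ with Christoffel tensors $\Gamma_k$. Let $L_k\to\infty$, $\varepsilon_k\to0$ and $H<\infty$. Suppose that $\int|\Gamma_k(\dot\gamma,\dot\gamma)|^2dt$ is at most $H$ on every unit geodesic segment, and at most $\varepsilon_kL_k$ on every segment of length $L_k$.*

*Then, along a subsequence, there are complete geodesics $\gamma_k$ such that for each fixed $L\ge1$ and all large $k$,*
$$
\int_{-1/4}^{1/4}|\Gamma_k(\dot\gamma_k,\dot\gamma_k)|^2dt\gtrsim1,\qquad\Lambda_-\big(\gamma_k|_{[-L/2,L/2]}\big)\lesssim\frac1L.
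$$
*Here $\Lambda_-$ refers to $\Phi^k$, and the implied constants are absolute.*

*Proof.* We may precompose each chart with an isometry and postcompose it with an affine map. Constants $C$ in this proof may depend on $d$ and $H$.

*Step 1: recentring.* Let $a_k=-\Gamma_k(Z,Z)$. The isometries
$$
\iota(x,r)=(x_0+e^{-r_0}x,\ r_0+r)
$$
preserve the frame. Fix $(x,r)\in[-\rho,\rho]^d$. The map $(x_0,r_0)\mapsto\iota(x,r)$ preserves Lebesgue measure, and it sends $[0,1]^{d-1}\times[0,L_k]$ into $[-\rho,1+\rho]^{d-1}\times[r,r+L_k]$.

The $Z$-lines are geodesics. Hence the average over $(x_0,r_0)\in[0,1]^{d-1}\times[0,L_k]$ of $\int_{[-\rho,\rho]^d}|a_k|^2\circ\iota\;dx\,dr$ is at most $(1+2\rho)^{2d-1}\varepsilon_k$. Let $\rho$ grow slowly with $k$, and choose $\iota$ to be no worse than average. We may then assume that $a_k\to0$ in $L^2_{\rm loc}$. We also normalize so that $\Phi^k(0)=0$ and $d\Phi^k(0)=\mathrm{Id}$.

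*Step 2: compactness.* Let $M_k$ be the matrix with columns $N_1\Phi^k,\dots,N_{d-1}\Phi^k,Z\Phi^k$. Then $|M_k^{-1}dM_k|\le C(1+|\Gamma_k|)$. By Eq. 4 and the Cauchy–Schwarz inequality, the integral of this quantity over a ball of radius $\rho\le1$ is at most $C\rho^{d-1/2}$.

Morrey's lemma [14, Theorem 7.19] states that a function whose gradient obeys such a bound is Hölder continuous of exponent $1/2$, with a controlled constant. Apply it to the distance from $M_k(q)$ to $M_k(\cdot)$ in a left-invariant Riemannian metric on $GL^+(d)$. This gives
$$
|M_k(q)^{-1}M_k(\tilde q)-\mathrm{Id}|\le C\operatorname{dist}(q,\tilde q)^{1/2}\qquad\text{when }\operatorname{dist}(q,\tilde q)\le1. \tag{13}
$$
A subsequence of $\Phi^k$ therefore converges in $C^1_{\rm loc}$ to a map $\Phi$. Its matrix $M$ is invertible and satisfies Eq. 13. Since $\partial_r^2\Phi^k=d\Phi^k(a_k)\to0$ in $L^2_{\rm loc}$, the limit is affine in $r$.

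*Step 3: the limit.* Fix $x$ and let $r\to-\infty$. The distance from $(0,r)$ to $(x,r)$ is at most $|x|e^r$, and $e^r|M(0,r)|=O(|r|)$. By Eq. 13,
$$
\partial_x\Phi(x,r)-\partial_x\Phi(0,r)=O(|r|e^{r/2}).
$$
The left side is affine in $r$, so it vanishes. With our normalization,
$$
\Phi(x,r)=(x+rWx,\ r+r\,\beta\cdot x)
$$
for a constant matrix $W$ and a constant vector $\beta$. The matrix $\mathrm{Id}+rW$ is invertible for every $r$, because $M(0,r)$ is.

Apply Eq. 13 to $q=(0,r)$ and $\tilde q=(e^{-r}\xi,r)$ with $|\xi|\le1$. The last diagonal entry of $M(q)^{-1}M(\tilde q)-\mathrm{Id}$ is
$$
e^{-r}\beta\cdot(\mathrm{Id}+rW)^{-1}\xi.
$$
It follows that $|\beta|\le Ce^r|\mathrm{Id}+rW|$ for all $r$. Letting $r\to-\infty$ gives $\beta=0$.

Recentring at $(0,r_0)$ and normalizing again replaces $W$ by $(\mathrm{Id}+r_0W)^{-1}W$. If $W$ is invertible, this tends to $0$ as $r_0\to\infty$, and a diagonal subsequence of recentred charts has a limit with $W=0$. In every case we may thus assume that $W\xi=0$ for some unit vector $\xi$.

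*Step 4: the geodesic.* Take $\gamma(t)=(\xi\tanh t,\log\cosh t)$. The frame components of $\Gamma_k(\dot\gamma,\dot\gamma)$ are $-M_k^{-1}(\Phi^k\circ\gamma)''$. They are bounded in $L^2(-\frac14,\frac14)$, so they converge weakly to $-M^{-1}(\Phi\circ\gamma)''$. The last component of this limit is $-\operatorname{sech}^2t$. Weak lower semicontinuity of the norm proves the first claim.

Along $\gamma$ we have $d\Phi(Z)=(0,1)$. So the $D$-parallel fields $V_k=(d\Phi^k)^{-1}(0,1)$ converge to $Z$, uniformly on $[-L/2,L/2]$. With $\psi$ as in Lemma 2, we get $P(\psi V_k)\to8/L$. The curvature term alone gives
$$
\liminf_k I(\psi V_k)\ge\int\psi^2\operatorname{sech}^2t\,dt\gtrsim1.
$$
This proves the second claim. The geodesics $\gamma_k$ are the images of $\gamma$ under the recentring isometries. $\square$

**Theorem 12.** *In $\mathbb H^d$ with $d\ge2$, the following hold for $L\ge1$.*

1. *$\kappa_{\Phi_\lambda}(L)\asymp F_\lambda(L)$, with constants independent of $d$. In particular, $\inf_\Phi\kappa_\Phi(L)\lesssim L^{3/2}$.*
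2. *For every chart there is $c_\Phi>0$ with $\kappa_\Phi(L)\ge c_\Phi L^2$.*
3. *$L^{-1}\inf_\Phi\kappa_\Phi(L)\to\infty$ as $L\to\infty$.*
4. *If $\Phi$ maps some totally geodesic copy of $\mathbb H^2$ into an affine plane, then Theorem 9(1) holds for $\Phi$. In particular, $\kappa_\Phi(L)\gtrsim L^{3/2}$.*

*Proof.* (1) Euclidean motions in $x$ are isometries that act affinely in $\Phi_\lambda$. We may therefore assume that $\gamma$ lies in the $(x_1,r)$-plane. For $j\ge2$ we have $\nabla_tN_j=0$ and $D_tN_j=-cN_j$. Both forms split into a planar part and one part for each such $N_j$. Since $c'=s^2$,
$$
P(vN_j)=\int(v'-cv)^2dt=\int(v'^2+v^2)\,dt=I(vN_j).
$$
Hence $\Lambda_\pm$ are the same as in dimension two, and Theorem 9(2) applies.

(2) We may assume $\kappa_\Phi(1)<\infty$. If the claim fails, then $\kappa_\Phi(2L_k)=o(L_k^2)$ for some $L_k\to\infty$. By Lemma 2, the constant sequence $\Phi^k=\Phi$ satisfies the hypotheses of Lemma 11. For every $L\geq1$, Lemmas 11 and 2 then give a segment of length $L$ with $\Lambda_+\gtrsim L$ and $\Lambda_-\lesssim1/L$. So $\kappa_\Phi(L)\gtrsim L^2$, a contradiction.

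(3) Suppose that $\kappa_{\Phi^k}(2L_k)\le H_0L_k$ for some charts $\Phi^k$ and some $L_k\to\infty$. By Lemma 2, the integral of $|\Gamma_k(\dot\gamma,\dot\gamma)|^2$ over any segment of length $L_k$ is at most $16H_0$. Thus Lemma 11 applies. For fixed $L$ and large $k$, the segment $\gamma_k|_{[-L_k,L_k]}$ has $\Lambda_+\gtrsim L_k$ and $\Lambda_-\lesssim1/L$. This gives $H_0\gtrsim L$ for every $L$, a contradiction.

(4) The restriction of $\Phi$ is a chart of $\mathbb H^2$. On fields tangent to this plane, $I$ and $P$ agree with their two-dimensional versions. Allowing more fields can only increase $\kappa$. $\square$

The hypothesis of part 4 holds for every rotationally symmetric chart.

## 5 Examples

**Gaussian distributions.** The Fisher–Rao metric $(d\mu^2+2\,d\sigma^2)/\sigma^2$ has the form of Lemma 4 with $x=\mu$ and $r=-\sqrt2\log\sigma$. For $\lambda>0$, the chart $\Phi_\lambda$ is $(\mu,\sigma^{\sqrt2\lambda})$ up to an affine map. Theorem 9 gives the following orders.

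| Chart | $\kappa_\Phi(L)$ |
|---|---|
| $(\mu,\sigma)$ | $\Theta(L^2)$ |
| $(\mu,\log\sigma)$ | $\Theta(L^2)$ |
| Any fixed chart, such as the natural parameters | $\Omega(L^2)$ |
| $(\mu,\sigma^{1/\sqrt L})$ | $\Theta(L^{3/2})$ |
| Any chart, even one chosen with knowledge of $L$ | $\Omega(L^{3/2})$ |

**Other statistical manifolds.** The Cauchy, Fréchet and Pareto families with the Fisher–Rao metric are also rescaled hyperbolic planes [15, Section 4]. Theorem 9 therefore covers all four statistical families in the benchmark tables of [1].

## 6 Conclusion

We have determined, up to constant factors, how much a global chart can improve the local conditioning of GEORCE on the surfaces of Assumption 3. The Box–Cox charts match or beat all others. A fixed chart has condition number at least of order $L^2$, and the best chart for a given length has order $L^{3/2}$. The exponent comes from balancing the acceleration of geodesics in the chart against the cost that the chart assigns to displacing a turn.

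**Limitations:** The rates are worst-case rates near the solution, in the limit of a fine grid. Over several iterations they concern exact line search, and they do not cover momentum or other methods with memory. The supremum runs over geodesics anywhere in the manifold, and the chart may not depend on the end points. We have not tracked constants or run experiments, so we make no claim about the gain at a particular length. For $d\ge3$, the optimum over all charts of $\mathbb H^d$ is only shown to grow faster than $L$ and at most like $L^{3/2}$. We expect the upper bound to be sharp there too.

## Appendix A Proofs and derivations

### A.1 Proof of Proposition 1

Let $L$ be the length of $\gamma$, and reparametrize $\gamma$ on $[0,1]$. This multiplies $I$ and $P$ by the same factor. Identify grid functions with polygons that have nodes at the times $j/T$.

**Convergence of minimizers.** The interpolant of $\gamma$ has $TE\to L^2$. Suppose that $TE(z)\le L^2+1$, and measure $\Delta z_j$ in the metric at $z_j$. Then
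$$
\max_j|\Delta z_j|=O(T^{-1/2}),\qquad\sum_j|\Delta z_j|\le L+1.
$$
The closed Riemannian ball of radius $2L+2$ about $z_0$ is compact. For large $T$, any edge of $z$ that starts in this ball lies in $U$ and has length at most $2|\Delta z_j|$. By induction on $j$, the polygon stays in the ball. Thus the sublevel set is compact, and minimizers exist.

Minimizing polygons satisfy $\int_0^1|\dot z|^2dt\le L^2+o(1)$. They therefore converge uniformly, and weakly in $H^1$, to the unique continuous minimizer $\gamma$.

Put $\pi_j=TG(z_j)\Delta z_j$. Stationarity gives $|\pi_j-\pi_{j-1}|\le CT|\Delta z_j|^2$. The $\pi_j$ thus have bounded total variation and bounded mean square, so they are bounded. It follows that $|\pi_j-\pi_{j-1}|\le C/T$. By the Arzelà–Ascoli theorem, the velocities also converge uniformly.

**Convergence of the forms.** Differentiating twice gives
$$
\tfrac12h^\top\nabla^2E(z)h=\sum_j\Big(\Delta h_j^\top G\,\Delta h_j+2\Delta z_j^\top(\partial_{h_j}G)\Delta h_j+\tfrac12\Delta z_j^\top(\partial^2_{h_j}G)\Delta z_j\Big),
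$$
with $G$ and its derivatives evaluated at $z_j$. Let $z$ be any sequence of polygons converging to $\gamma$ in $W^{1,\infty}$. By the second variation formula, uniformly over polygonal fields $h$,
$$
\tfrac T2h^\top\nabla^2E(z)h=I(h)+o(1)\|h\|_{H^1}^2,\qquad\tfrac T2h^\top Q(z)h=P(h)+o(1)\|h\|_{H^1}^2.
$$
Both $I$ and $P$ are coercive on $H^1_0$. In particular, for large $T$ the Hessian is positive definite on the segment between any two minimizers. So the minimizer $z^*$ is unique and nondegenerate.

Let $\kappa_T$ be the ratio of the largest to the smallest eigenvalue of $Q(z^*)^{-1}\nabla^2E(z^*)$. Every $H^1_0$ field is a limit of polygonal fields, so $\kappa_T\to\kappa(\gamma)$.

**The rate.** Fix $T$ and $k$, and let $\delta=|z^{(0)}-z^*|\to0$. The energy does not increase, so all iterates stay within $O(\delta)$ of $z^*$. The rescaled energies
$$
h\mapsto\delta^{-2}\big(E(z^*+\delta h)-E(z^*)\big)
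$$
converge in $C^1_{\rm loc}$ to $\frac12h^\top\nabla^2E(z^*)h$.

Take any sequence along which the rescaled starting points converge. The first $k$ rescaled iterates then converge to those of steepest descent on this quadratic, with exact line search and inner product $Q(z^*)$. If one limiting iterate is zero, so are the later ones, by monotonicity of the energy.

By the Kantorovich inequality [16, Chapter 8], each such step multiplies the quadratic by at most $\big((\kappa_T-1)/(\kappa_T+1)\big)^2$. For equality, start at a point whose preconditioned gradient has equal components along two extreme unit eigenvectors, and no other components. The step size is then $2$ divided by the sum of the two eigenvalues. The two components are multiplied by $\pm(\kappa_T-1)/(\kappa_T+1)$, and the same happens at every later step. $\square$

### A.2 Proof of Lemma 4

In polar coordinates about a point $o$, the metric is $dr^2+J^2d\vartheta^2$. Define $Z$, $N$, $m$ and $n$ by the formulas of the lemma, with $\vartheta$ in place of $x$. Then Eq. 5 holds, and
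$$
Zm=-m^2-K,\qquad Zn=Nm-mn.
$$
Riccati comparison gives $m_1\le m\le m_2\coth(m_2r)$.

Commuting $Z$ with $N$ repeatedly gives
$$
Z(N^jm)=-(j+2)\,m\,N^jm+R_j\quad(j\ge1),\qquad Z(N^jn)=-(j+1)\,m\,N^jn+\tilde R_j\quad(j\ge0).
$$
Here $R_j$ is a polynomial in the lower derivatives $N^im$ and in the frame components of covariant derivatives of $K$. The term $\tilde R_j$ is a polynomial in the derivatives $N^im$ and in the lower derivatives $N^in$.

When the curvature and all its covariant derivatives are bounded, the metric coefficients in normal coordinates on a ball of fixed radius are bounded in every $C^j$, uniformly in the centre [17]. Hence all $N^jm$ and $N^jn$ are bounded on the circle $r=1$, uniformly in $o$. Since $m\ge m_1>0$, the equations above and induction on $j$ bound them on all of $r\ge1$. The equations also express the mixed derivatives through these quantities. Thus $Z$, $N$, $dr$ and $d\log J$ have bounded covariant derivatives of all orders on $r\ge1$, uniformly in $o$.

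Fix a point $q_0$, and subtract constants from $r$ and $\log J$ so that both vanish at $q_0$. Let $o$ tend to infinity. Along a subsequence, $r$, $J$, $Z$ and $N$ converge smoothly on compact sets. In the limit, $m\in[m_1,m_2]$, the function $n$ is bounded, and $r$ has the unit gradient $Z$.

The flow of $Z$ identifies $\mathcal M$ with $\{r=0\}\times\mathbb R$, so $\{r=0\}$ is a line. The form $J^{-1}\langle N,\cdot\rangle$ is a limit of closed forms. It therefore equals $dx$ for a function $x$ with $x(q_0)=0$. This function is constant on the $Z$-lines and strictly monotone on $\{r=0\}$. So $(x,r)$ are global coordinates with the stated metric, and $x$ ranges over an interval.

Finally, $\log J$ is Lipschitz. Following $\pm N$ for unit time from $(0,r)$ therefore changes $x$ by an amount $\asymp1/J(0,r)$. This tends to infinity as $r\to-\infty$, so $x$ ranges over all of $\mathbb R$. $\square$
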